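# Surrogate Losses for Randomized Minimax Classifiers: Consistency, Exact Risk Ratios and Output Dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Minimax classifiers are often trained by minimizing the largest class-conditional value of a surrogate loss. This paper determines when that is valid. We work at the population level, with unrestricted scores on a partitioned feature space and a fixed, possibly randomized, link from scores to labels. For every cost matrix with zero diagonal and positive off-diagonal entries, a normalized convex surrogate admits a minimax consistent link if and only if its Bayes envelope is a positive multiple of that of the costs. For the 0-1 loss we then measure the failure of other surrogates. With its best link, the Brier score loses exactly a factor 2. For cross-entropy with $K$ classes and minimax error at most a fixed $v_0\in(0,1)$, the best worst-class accuracy that any link can guarantee is of order $K^{-v_0}$. Finally, for $K^{-1/2}\le\varepsilon\le1$, the least output dimension of a convex surrogate that guarantees $1+\varepsilon$ times the minimax error is of order $\varepsilon^{-1}\log K$, up to a factor $\log^3(2/\varepsilon)$.

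**Keywords** Minimax classifier · Randomized decision rule · Prior probability shifts · Surrogate loss · Output dimension

## 1 Introduction

When class proportions may change after training, the performance that a classifier can promise is its largest class-conditional risk. A minimax classifier minimizes this quantity, and in general it has to randomize (Ferguson, 1967).

Gilet et al. (2020, 2024) approach such a classifier by partitioning the features of a trained network and replacing its output rule, in the later paper by a randomized softmin rule tuned on the classification risks. It is natural to ask whether this second stage is needed. One could instead train the network on the worst-class value of its usual loss and then randomize its output.

### 1.1 Minimax criterion

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and let $\mathbb S$ be the simplex over $\mathcal Y$, with vertices $e_k$. Predicting $l$ for a sample of class $k$ costs $L_{kl}$. Throughout, $L_{kk}=0<L_{kl}$ for $k\neq l$.

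A *problem* $P$ is a finite set $\mathcal T$ of cells together with a probability vector $(p_{kt})_{t\in\mathcal T}$ for each class. A randomized classifier $\delta$ assigns a distribution $\delta_t\in\mathbb S$ to each cell. Its class-conditional risks and the minimax risk are
$$R_k(\delta)=\sum_{t}p_{kt}(L\delta_t)_k,\qquad v(P)=\min_\delta\max_k R_k(\delta).$$

### 1.2 Dealing with surrogate losses

For the average risk, many convex losses lead to the Bayes classifier, including cross-entropy (Bartlett et al., 2006; Tewari and Bartlett, 2007). Worst-class and worst-group training commonly use the same losses (Sagawa et al., 2020; Martinez et al., 2020). Saito et al. (2023) observe that the worst class for the surrogate need not be the worst class for the error. Other methods avoid the difficulty by updating class weights with the classification errors themselves (Guerrero-Curieses et al., 2004; Narasimhan and Menon, 2021; Choi and Seo, 2025). We know of no characterization of the surrogates for which direct worst-class training is valid.

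The closest results concern other questions. Nguyen et al. (2009) and Duchi et al. (2018) show that two losses rank all quantizers alike exactly when their Bayes envelopes are affinely related. Finocchiaro et al. (2019) relate equality of envelopes to polyhedral embeddings. Kitagawa et al. (2021) single out the hinge loss for binary classification with constrained decision sets. Frank and Niles-Weed (2023) study consistency when the adversary moves the features rather than the priors.

### 1.3 Dealing with a large number of classes

A convex surrogate that is consistent for the average 0-1 error needs $K-1$ outputs (Ramaswamy and Agarwal, 2016). Fewer suffice with a reject option or under noise conditions (Ramaswamy et al., 2018; Nueve et al., 2024). We ask how many outputs are needed to come close to the minimax error on every problem.

### 1.4 Contributions and organization of the paper

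- Section 2 defines the minimax ratio of a surrogate and states our two assumptions.
- Section 3 characterizes minimax consistency under these assumptions, for every cost matrix as above (Theorem 1). For the 0-1 loss, it gives exact ratios for a family of bounded proper losses (Theorem 2) and the order of the best guarantee for cross-entropy (Theorem 3).
- Section 4 gives nearly matching bounds on the output dimension needed for a prescribed ratio under the 0-1 loss (Theorem 4).
- Section 5 concludes. All proofs are in the Supplementary Material.

## 2 The minimax ratio of a surrogate

### 2.1 Fitting then randomizing

A *surrogate* is a map $\ell:\mathcal U\to[0,\infty)^K$, where $\ell_k(u)$ is the loss of the output $u$ on a sample of class $k$. For a score $f:\mathcal T\to\mathcal U$, put
$$R^\ell_k(f)=\sum_t p_{kt}\,\ell_k(f_t),\qquad v_\ell(P)=\inf_f\max_kR_k^\ell(f).$$
A sequence $(f^r)$ is *minimizing* if $\max_kR^\ell_k(f^r)\to v_\ell(P)$. A *link* $\psi:\mathcal U\to\mathbb S$ turns $f$ into the randomized classifier $\psi\circ f$. The argmax rule and sampling at any temperature are links.

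**Definition 1.** *The minimax ratio $\rho(\ell,\psi)$ is the least $\rho\ge1$ such that*
$$\limsup_{r}\ \max_kR_k(\psi\circ f^r)\le\rho\,v(P)$$
*for every problem and every minimizing sequence. It is infinite if no such $\rho$ exists. The pair $(\ell,\psi)$ is minimax consistent if $\rho(\ell,\psi)=1$.*

### 2.2 Reminders on Bayes envelopes

For $\eta\in\mathbb R_+^K$, the Bayes envelopes of the surrogate and of the costs are
$$H_\ell(\eta)=\inf_u\ \eta\cdot\ell(u),\qquad H_L(\eta)=\min_l\sum_k\eta_kL_{kl}.$$
Let $b$, $c^\star$ and $c_k$ be the least constants, possibly infinite, such that
$$H_\ell\le b\,H_L,\qquad H_L\le c^\star H_\ell,\qquad (L\psi(u))_k\le c_k\,\ell_k(u)\ \text{ for all }u,$$
and put $c=\max_kc_k$.

### 2.3 Scope of the present paper

The class-conditional distributions are exact, the score is unrestricted, and the link does not depend on the problem. The following assumptions hold throughout.

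**Assumption 1.** *The surrogate is normalized: $\inf_u\ell_k(u)=0$ for every $k$.*

**Assumption 2.** *The closure $\Sigma$ of $\{z\in\mathbb R^K: z\ge\ell(u)\text{ for some }u\}$ is convex.*

Assumption 2 holds when each $\ell_k$ is convex on a convex set, and it is unaffected by reparametrizing the outputs.

## 3 Surrogates for the Minimax Criterion

### 3.1 A general guarantee and its converse

Bounding the costs by the surrogate gives an elementary guarantee.

**Proposition 1.** *If $b$ and $c$ are finite, then for every problem and every score,*
$$\max_kR_k(\psi\circ f)\le bc\,v(P)+c\Big(\max_kR_k^\ell(f)-v_\ell(P)\Big).$$
*Hence $\rho(\ell,\psi)\le bc$. The least value of $c$ over all links is $c^\star$.*

The proof is in Appendix B.1. For the average risk, calibration improves greatly on bounds of this kind. For the minimax risk there is little room for improvement, because training equalizes surrogate risks and one class may spend its whole share on the outputs that are most costly to it.

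**Lemma 1.** *Let $K\ge3$ and $\rho=\rho(\ell,\psi)<\infty$. Then $0<c_k\le\rho\,c_j<\infty$ for all $j,k$. For all $k,l$, there is a sequence $(u_r)$ with*
$$\limsup_r\ \ell_j(u_r)\le\frac{\rho}{c_k}L_{jl}\qquad\text{for all }j\ne k. \tag{1}$$
*In particular, $c_kH_\ell(\eta)\le\rho H_L(\eta)$ whenever $\eta_k=0$.*

Appendix B.2 contains the proof.

### 3.2 Characterization of consistency

**Theorem 1.** *For every $K\ge2$, a surrogate admits a minimax consistent link if and only if $H_\ell=aH_L$ for some $a>0$.*

The expected cost $\ell(\sigma)=L\sigma$ on $\mathbb S$ meets this condition. For the 0-1 loss, so do the hinge-type losses of Fathony et al. (2016) and Duchi et al. (2018), once normalized.

Recall that a loss on $\mathbb S$ is *strictly proper* if each $q$ is the only minimizer of $u\mapsto q\cdot\ell(u)$.

**Corollary 1.** *The pair $(\ell,\psi)$ is not minimax consistent in any of the following cases:*

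1. *$\ell$ is strictly proper;*
2. *$\ell$ is convex and differentiable on $\mathbb R^d$, and $\eta\cdot\ell$ attains its infimum for every positive $\eta$;*
3. *$\psi$ is deterministic.*

Both results are proved in Appendix B.3.

### 3.3 Exact ratios of bounded proper losses

From now on, $L$ is the 0-1 loss.

**Theorem 2.** *Let $\ell$ be continuous and strictly proper on $\mathbb S$, with $\ell_k(e_l)=B\,\mathbb 1_{\{k\ne l\}}$. For every $K\ge2$ and every link, $\rho(\ell,\psi)=Bc$. The best link therefore has ratio $Bc^\star$.*

Appendix B.4 proves this and computes Table 1. The ratios in the first two rows are approached on problems with a unique minimizer, so they do not come from a poor choice among minimizers.

**Table 1.** Exact minimax ratios for an output $\sigma\in\mathbb S$. The second row is the generalized cross-entropy of Zhang and Sabuncu (2018), with $0<\gamma<1$. In the last row, $\sigma$ is positive and $K\ge3$.

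| Surrogate $\ell_k(\sigma)$ | Argmax | Sampling from $\sigma$ | Best link |
|---|---|---|---|
| $\lVert\sigma-e_k\rVert_2^2$ (Brier) | $4$ | $\infty$ | $2$ |
| $1-\sigma_k^\gamma$ | $\dfrac1{1-2^{-\gamma}}$ | $\dfrac1\gamma$ | $\dfrac1{2(1-2^{-\gamma})}$ |
| $-\log\sigma_k$ | $\infty$ | $\infty$ | $\infty$ |

In the second row, the optimal output under priors $\pi$ is $\sigma_k\propto(\pi_kp_{kt})^\lambda$ with $\lambda=1/(1-\gamma)$. Sampling from it is a logarithmic variant of the softmin rule of Gilet et al. (2024), and its ratio is exactly $\lambda/(\lambda-1)$.

### 3.4 Cross-entropy

An infinite ratio could reflect only problems with tiny errors. The next result shows that cross-entropy also fails at ordinary error levels. Here outputs range over all of $\mathbb S$, with $-\log0=\infty$ and $0\cdot\infty=0$, and we consider exact minimizers.

**Theorem 3.**

1. *On every problem, sampling from a minimizer of the worst-class cross-entropy gives every class an accuracy of at least $\frac12(K-1)^{-v(P)}$.*
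2. *Let $2\le n\le K-2$. For every link, there is a problem with*
$$v(P)\le\frac{\log n}{\log(K-2)}+\frac{n-1}{K-1}$$
*on which the minimizer is unique and gives some class an accuracy of at most $1/n$. The same score minimizes every symmetric, convex, nondecreasing function of the $K$ class-conditional cross-entropies.*

*Consequently, for fixed $v_0\in(0,1)$ and $K\to\infty$, the best worst-class accuracy that a link can guarantee over problems with $v(P)\le v_0$ lies between $\frac12K^{-v_0}$ and $(2+o(1))K^{-v_0}$.*

The proof is in Appendix B.5. With $K=100$, it gives a problem whose minimax error is below 10% and on which the argmax rule, with ties sent to the smaller index, misclassifies an entire class.

## 4 Surrogates for a Large Number of Classes

Let $d(K,\rho)$ be the least $d$ for which some convex surrogate on a convex subset of $\mathbb R^d$ has, with some link, minimax ratio at most $\rho$ for the 0-1 loss.

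**Theorem 4.** *Let $K\ge3$.*

1. *For every $\rho\ge1$, the dimension $d=d(K,\rho)$ satisfies $K-1\le(d+1)\rho^d$.*
2. *For $0<\varepsilon\le1$ and an absolute constant $C$,*
$$d(K,1+\varepsilon)\le C\,\varepsilon^{-1}\log^3(2/\varepsilon)\,\log K.$$
3. *For $\rho\ge2$, $\ d(K,\rho)\le\big\lceil\log K/\log(\lfloor\rho/2\rfloor+1)\big\rceil$.*

*Thus $d(K,\rho)$ has order $\log K/\log\rho$ for $2\le\rho\le K$. For $K^{-1/2}\le\varepsilon\le1$, item 2 is optimal up to a factor $O(\log^3(2/\varepsilon))$.*

Appendix C contains the proof. The lower bound adapts the volume argument of Danzer and Grünbaum (1962), and item 3 extends the binary encoding of Ramaswamy et al. (2018).

The main work is in item 2. Coding the classes by nearly orthogonal vectors gives $O(\varepsilon^{-2}\log K)$ outputs. We reach a nearly linear dependence on $1/\varepsilon$ by using such codes only inside small hash buckets, at several scales. The construction draws on two-level hashing (Fredman et al., 1984) and on sketches built from expanders (Cormode and Muthukrishnan, 2005; Berinde et al., 2008). The property used inside a bucket is the higher rank antipodality of Naszódi et al. (2023).

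The dependence on $K$ is a real cost of the minimax criterion. The one-dimensional loss $\ell_k(u)=|u-k|$ is minimized at a median, which is the majority class whenever there is one. Minimizing its average therefore gives at most twice the Bayes error, for every $K$. By item 1, its minimax ratio is at least $(K-1)/2$ with any link.

## 5 Conclusion

Under Assumptions 1 and 2, worst-class surrogate training followed by a fixed link is consistent only when the surrogate reproduces the Bayes envelope of the costs up to scale. In particular, a network trained with cross-entropy needs a problem-dependent correction, such as the stage proposed by Gilet et al. (2024). If a factor $1+\varepsilon$ on the 0-1 error is acceptable, no correction is needed: generalized cross-entropy with $\gamma$ close to 1 achieves it, and so does a convex surrogate whose number of outputs is logarithmic in $K$.

Our results do not address estimation error or restricted families of scores. Two further questions remain open: exact ratios for general cost matrices, and whether the logarithmic factors in $1/\varepsilon$ can be removed from Theorem 4.

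## References

Bartlett, P. L., Jordan, M. I., and McAuliffe, J. D. (2006). Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101.

Berinde, R., Gilbert, A. C., Indyk, P., Karloff, H., and Strauss, M. J. (2008). Combining geometry and combinatorics: a unified approach to sparse signal recovery. In *Allerton Conference*.

Choi, H. and Seo, D. (2025). Deep minimax classifiers for imbalanced datasets with a small number of minority samples. *arXiv:2502.16948*.

Cormode, G. and Muthukrishnan, S. (2005). An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 55.

Danzer, L. and Grünbaum, B. (1962). Über zwei Probleme bezüglich konvexer Körper von P. Erdös und von V. L. Klee. *Mathematische Zeitschrift*, 79.

Dubhashi, D. and Ranjan, D. (1998). Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 13.

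Duchi, J., Khosravi, K., and Ruan, F. (2018). Multiclass classification, information, divergence and surrogate risk. *Annals of Statistics*, 46.

Fathony, R., Liu, A., Asif, K., and Ziebart, B. (2016). Adversarial multiclass classification: a risk minimization perspective. In *NeurIPS*.

Ferguson, T. (1967). *Mathematical Statistics: A Decision Theoretic Approach*. Academic Press.

Finocchiaro, J., Frongillo, R., and Waggoner, B. (2019). An embedding framework for consistent polyhedral surrogates. In *NeurIPS*.

Frank, N. and Niles-Weed, J. (2023). The adversarial consistency of surrogate risks for binary classification. *arXiv:2305.09956*.

Fredman, M. L., Komlós, J., and Szemerédi, E. (1984). Storing a sparse table with O(1) worst case access time. *Journal of the ACM*, 31.

Gilet, C., Barbosa, S., and Fillatre, L. (2020). Discrete box-constrained minimax classifier for uncertain and imbalanced class proportions. *IEEE Transactions on Pattern Analysis and Machine Intelligence*.

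Gilet, C., Guyomard, M., Destercke, S., and Fillatre, L. (2024). Softmin discrete minimax classifier for imbalanced classes and prior probability shifts. *Machine Learning*, 113.

Guerrero-Curieses, A., Alaíz-Rodríguez, R., and Cid-Sueiro, J. (2004). A fixed-point algorithm to minimax learning with neural networks. *IEEE Transactions on Systems, Man, and Cybernetics, Part C*, 34.

Kitagawa, T., Sakaguchi, S., and Tetenov, A. (2021). Constrained classification and policy learning. *arXiv:2106.12886*.

Martinez, N., Bertran, M., and Sapiro, G. (2020). Minimax Pareto fairness: a multi objective perspective. In *ICML*.

Narasimhan, H. and Menon, A. K. (2021). Training over-parameterized models with non-decomposable objectives. *arXiv:2107.04641*.

Naszódi, M., Szilágyi, Z., and Weiner, M. (2023). Higher rank antipodality. Preprint.

Nguyen, X., Wainwright, M. J., and Jordan, M. I. (2009). On surrogate loss functions and f-divergences. *Annals of Statistics*, 37.

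Nueve, E., Waggoner, B., Kimpara, D., and Finocchiaro, J. (2024). Trading off consistency and dimensionality of convex surrogates for multiclass classification. In *NeurIPS*.

Ramaswamy, H. G. and Agarwal, S. (2016). Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 17.

Ramaswamy, H. G., Tewari, A., and Agarwal, S. (2018). Consistent algorithms for multiclass classification with an abstain option. *Electronic Journal of Statistics*, 12.

Sagawa, S., Koh, P. W., Hashimoto, T. B., and Liang, P. (2020). Distributionally robust neural networks for group shifts. In *ICLR*.

Saito, Y., Matsuo, S., Uchida, S., and Suehiro, D. (2023). Bounding the worst-class error: a boosting approach. *arXiv:2310.14890*.

Tewari, A. and Bartlett, P. L. (2007). On the consistency of multiclass classification methods. *Journal of Machine Learning Research*, 8.

Zhang, Z. and Sabuncu, M. (2018). Generalized cross entropy loss for training deep neural networks with noisy labels. In *NeurIPS*.

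---

# Supplementary Material

## A Constructing problems with known minimizers

Put $\Sigma_L=L\mathbb S+\mathbb R_+^K$. Both $\Sigma$ and $\Sigma_L$ are closed, convex and closed upwards, so separation gives
$$\Sigma=\{z:\eta\cdot z\ge H_\ell(\eta)\ \forall\eta\ge0\},\qquad \Sigma_L=\{z:\eta\cdot z\ge H_L(\eta)\ \forall\eta\ge0\}. \tag{2}$$

A cell is *private* if only one class has mass in it. By Assumption 1, private cells contribute to neither $v$ nor $v_\ell$. In every construction, $h>0$ is small and any unspecified mass goes to private cells, on which we use outputs whose loss tends to zero.

A problem with only private cells has $v=v_\ell=0$. Hence, if $\rho(\ell,\psi)<\infty$,
$$\ell_k(u_r)\to0\quad\Longrightarrow\quad\psi(u_r)\to e_k. \tag{3}$$
In particular, two coordinates of $\ell(u_r)$ cannot both tend to zero.

Call $(\eta,z,x)$ a *limit triple* if some sequence $(u_r)$ satisfies
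$$\eta\cdot\ell(u_r)\to H_\ell(\eta),\qquad \ell_k(u_r)\to z_k\ \text{ whenever }\eta_k>0,\qquad L\psi(u_r)\to x.$$
Multiplying $\eta$ by a positive number preserves this property.

**Lemma 2.** *Let $(\eta^t,z^t,x^t)$ be finitely many limit triples such that $a_k:=\sum_t\eta^t_kz_k^t>0$ for every $k$. The problem with $p_{kt}=h\eta_k^t/a_k$ has a minimizing sequence along which*
$$\liminf R_k\ge\frac h{a_k}\sum_t\eta_k^tx_k^t\qquad\text{for every }k.$$

*Proof.* Use the defining sequence of the $t$-th triple in cell $t$. The bound on $R_k$ follows, and every surrogate risk tends to $h$. Any score satisfies
$$\sum_ka_kR_k^\ell(f)\ge h\sum_tH_\ell(\eta^t)=h\sum_ka_k.$$
Thus $v_\ell=h$ and the sequence is minimizing. □

We also need the following observation. For $j\ge2$, the projection of $\Sigma_L$ on the coordinates $(1,j)$ has the two distinct Pareto minimal points $(0,L_{j1})$ and $(L_{1j},0)$. Its Pareto boundary therefore contains a nondegenerate edge $I_j$ of negative slope. Let $\eta^j$ be a supporting normal of this edge, positive on $\{1,j\}$ and zero elsewhere.

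## B Proofs for Section 3

### B.1 Proof of Proposition 1

Let $\delta$ be minimax. By (2), $bL\delta_t\in\Sigma$ for every $t$, so $v_\ell\le bv$. Since $R_k(\psi\circ f)\le cR_k^\ell(f)$, the inequality follows.

For any link, $H_L(\eta)\le\eta\cdot L\psi(u)\le c\,\eta\cdot\ell(u)$, so $c\ge c^\star$. If $c^\star<\infty$, then (2) gives $c^\star\ell(u)\in\Sigma_L$, and we can choose $\psi(u)$ with $L\psi(u)\le c^\star\ell(u)$. □

### B.2 Proof of Lemma 1

Fix $k$ and positive numbers $w_j$ for $j\ne k$. Put
$$V_\ell=\inf_u\max_{j\ne k}\frac{\ell_j(u)}{w_j},\qquad V=\min_{\sigma\in\mathbb S}\max_{j\ne k}\frac{(L\sigma)_j}{w_j}.$$
Since $K\ge3$, (3) gives $V_\ell>0$. Consider a problem with one shared cell, in which each class $j\neq k$ has mass $h/w_j$. Then $v_\ell=hV_\ell$ and $v=hV$.

Let $u$ satisfy $\ell_k(u)>0$, and give class $k$ a private cell of mass $hV_\ell/\ell_k(u)$. Outputting $u$ there raises the surrogate risk of class $k$ only to $v_\ell$, so some minimizing sequence does this. Definition 1 then yields
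$$V_\ell\,(L\psi(u))_k\le\rho V\ell_k(u).$$
By (3), this also holds when $\ell_k(u)=0$. Hence $c_kV_\ell\le\rho V$, and $c_k$ is finite. It is positive, by (3) applied to another class.

Take $w_j=L_{jl}+\xi$, so that $V\le1$, and let $\xi\downarrow0$. This gives (1). Taking $l$ optimal for $\eta$ gives the bound on $H_\ell(\eta)$.

Finally, let $j\ne k$ and choose $l\notin\{j,k\}$. Along the sequence in (1), $\ell_l(u_r)\to0$, so $\psi(u_r)\to e_l$. The definition of $c_j$ gives $L_{jl}\le c_j(\rho/c_k)L_{jl}$, that is, $c_k\le\rho c_j$. □

### B.3 Proofs of Theorem 1 and Corollary 1

If $H_\ell=aH_L$, then $bc^\star=1$ and Proposition 1 supplies a consistent link. Conversely, suppose that $\rho(\ell,\psi)=1$.

**The case $K\ge3$.** By Lemma 1, all the $c_k$ are equal, and we rescale $\ell$ so that they equal 1. Then $L\psi\le\ell$ and $H_\ell\ge H_L$. Lemma 1 also gives $H_\ell(\eta)=H_L(\eta)$ whenever $\eta$ has a zero coordinate. Suppose that
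$$g:=H_\ell(\eta^1)-H_L(\eta^1)>0$$
for some positive vector $\eta^1$. The loss vectors along a minimizing sequence for $\eta^1\cdot\ell$ are bounded, so a subsequence gives a limit triple $(\eta^1,z^1,x^1)$. The numbers $D_k=\eta_k^1(z_k^1-x_k^1)$ satisfy
$$\sum_kD_k=H_\ell(\eta^1)-\eta^1\cdot x^1\le g. \tag{4}$$

For $j\ge2$, let $y^j$ be the midpoint of $I_j$. Both of its coordinates are positive. The two envelopes agree on vectors supported on $\{1,j\}$, so the projections of $\Sigma$ and $\Sigma_L$ have the same closure. There is thus a sequence with $\limsup(\ell_1,\ell_j)(u_r)\le y^j$. Since $L\psi\le\ell$ and $\eta^j\cdot L\psi\ge\eta^j\cdot y^j$, both $\ell(u_r)$ and $L\psi(u_r)$ converge to $y^j$ on these two coordinates. A subsequence gives a limit triple $(\eta^j,z^j,x^j)$ with $z^j=x^j=y^j$ on $\{1,j\}$.

Apply Lemma 2 with the weights $\tau\eta^1,\eta^2,\dots,\eta^K$ for a small $\tau>0$, and put $A=\sum_ka_k$. The resulting minimizing sequence satisfies
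$$\liminf R_k\ge h(1-\tau D_k/a_k). \tag{5}$$

We now build a competitor. In cell 1, use a label attaining $H_L(\eta^1)$. In cell $j\ge2$, use a randomized decision whose costs for classes $1$ and $j$ lie in $I_j$, chosen so that
$$R_j=h(1-\tau g/A).$$
This is possible for small $\tau$, because at $\tau=0$ the midpoint solves the equation. Every cell uses a Bayes decision for its weights, so $\sum_ka_kR_k=h(A-\tau g)$. Therefore $R_1$ has the same value, and $v\le h(1-\tau g/A)$.

Consistency and (5) give $D_k\ge ga_k/A$ for all $k$. By (4), these are all equalities. Letting $\tau\downarrow0$, we obtain
$$\frac{D_2}{D_3}=\frac{\eta_2^2\,y_2^2}{\eta_3^3\,y_3^3}.$$
Doubling the vector $\eta^2$ doubles the right side and leaves the left side unchanged. This contradiction proves $H_\ell=H_L$.

**The case $K=2$.** Put $s(z)=z_1/L_{12}+z_2/L_{21}$, so that $L\mathbb S=\{x\ge0:s(x)=1\}$. By (3), $0\notin\Sigma$. Hence every ray in the open positive quadrant meets the set $\Gamma$ of positive boundary points of $\Sigma$. By Assumption 1, a supporting normal $\eta$ at a point $z\in\Gamma$ is positive, so there is a limit triple $(\eta,z,x)$.

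Apply Lemma 2 to this triple alone. The masses are $h/z_k$ and the minimax risk is $h/s(z)$. Consistency gives $x\le z/s(z)$, and hence $x=z/s(z)$.

Now apply Lemma 2 to two such triples $(\eta,z,x)$ and $(\eta',z',x')$. The rule with cost vectors $x$ and $x'$ must be minimax, so it is Bayes for a least favorable prior $\pi$. It randomizes strictly in both cells, which forces $\pi_1p_{1t}L_{12}=\pi_2p_{2t}L_{21}$ in each. Thus $\pi$ is positive and $\eta'\propto\eta$. It follows that $\Gamma$ is the open segment $\{z>0:\eta\cdot z=H_\ell(\eta)\}$.

Since $\pi$ is positive, the rule also equalizes the two risks. With $\eta'=\eta$, this says that
$$\frac z{s(z)}+\frac{z'}{s(z')}\ \propto\ z+z'.$$
Distinct points of $\Gamma$ are linearly independent, so $s$ equals a constant $a>0$ on $\Gamma$. Therefore $\Sigma=a\Sigma_L$. □

**Proof of Corollary 1.** Suppose that $H_\ell=aH_L$. Let $O$ be the nonempty open set of positive $\eta$ for which label 1 is the only Bayes decision. If $u$ minimizes $\eta\cdot\ell$ for one $\eta\in O$, then $\ell(u)$ is the gradient of $H_\ell$ at $\eta$, namely $aLe_1$. Hence $u$ is a minimizer for all $\eta\in O$.

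This excludes strict properness. In case 2, it forces $\nabla\ell_k(u)=0$ for every $k$. Convexity and Assumption 1 then give $\ell_2(u)=0$, whereas $\ell_2(u)=aL_{21}>0$.

For case 3, choose $y$ in the relative interior of $I_2$ and different from the projection of every column of $L$. Let classes 1 and 2 share one cell, with masses $h/y_1$ and $h/y_2$. Then $v\le h$, while each of the $K$ labels gives one of these two classes a risk above $h$. □

### B.4 Proof of Theorem 2 and computation of Table 1

Using the outputs $e_l$ shows that $b\le B$, so $\rho\le Bc$. For the converse, assume that $\rho<\infty$.

Fix $i$ and put $q^j=(1-\xi)e_i+\xi e_j$ for $j\ne i$. Continuity gives $\ell_j(q^j)\to B$ as $\xi\downarrow0$. Properness gives $q^j\cdot\ell(q^j)\le q^j\cdot\ell(e_i)=\xi B$, and hence
$$\frac{1-\xi}\xi\,\ell_i(q^j)\le B-\ell_j(q^j)\longrightarrow0. \tag{6}$$
In particular, $H_\ell(q^j)/H_L(q^j)\to B$. For $K\ge3$, Lemma 1 now gives $Bc_k\le\rho$ for every $k$, as required.

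The following construction applies to every $K\ge2$. Let $q\in\mathbb S$ with $0<q_i<1$. Apply Lemma 2 with the weights $q^j/\xi$ for $j\ne i$ and $\tau q$, using the outputs $q^j$ and $q$. Then
$$a_j=\ell_j(q^j)+\tau q_j\ell_j(q),\qquad a_i=\tau q_i\ell_i(q)+\frac{1-\xi}\xi\sum_{j\ne i}\ell_i(q^j).$$
Any minimizer of the worst-class surrogate risk minimizes $\sum_ka_kR_k^\ell$, so it is unique by strict properness. Its risk satisfies $R_i\ge h\tau q_i(1-\psi_i(q))/a_i$. On the other hand, predicting $i$ in all shared cells shows that $v\le h\max_{j\ne i}(1+\tau q_j)/a_j$. Letting $\xi\downarrow0$, using (6), and then letting $\tau\downarrow0$ gives
$$B\,(1-\psi_i(q))\le\rho\,\ell_i(q).$$
For $q=e_i$, this inequality follows from (3). For $K=2$ and $q_i=0$, it follows from $\ell_i(q)=B$. This settles $K=2$. □

**Brier score.** Here $B=2$ and $H_\ell(q)=1-\|q\|_2^2\ge1-\max_kq_k$, with equality at $(\frac12,\frac12,0,\dots,0)$. So $c^\star=1$. If the argmax rule does not select $k$, then $\ell_k\ge(1-\sigma_k)^2+\sigma_k^2\ge\frac12$. This is sharp, so $c=2$. For sampling, $(1-\sigma_k)/\ell_k(\sigma)$ is unbounded near $e_k$.

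**Generalized cross-entropy.** By Hölder's inequality, this loss is strictly proper in the coordinates $q_k\propto\sigma_k^{1-\gamma}$, and $B=1$. The function $\phi(s)=(1-s)/(1-s^\gamma)$ increases to $1/\gamma$ on $[0,1)$, which gives the entry for sampling. A class not selected by the argmax rule has $\sigma_k\le\frac12$, and this sharp bound gives the entry for argmax.

A link with const $c$ exists exactly when $\sum_k\big(1-c(1-\sigma_k^\gamma)\big)_+\le1$ on $\mathbb S$. By concavity, a sum of $n$ of the untruncated terms is largest when the corresponding coordinates equal $1/n$. The condition is therefore $c\ge\phi(1/n)$ for $2\le n\le K$, so $c^\star=\phi(1/2)$.

**Cross-entropy.** The ratio $H_\ell(q^j)/H_L(q^j)$ is unbounded, so Lemma 1 excludes a finite $\rho$. □

### B.5 Proof of Theorem 3

**Item 1.** Let $\delta$ be minimax, and define $q_t\in\mathbb S$ by $q_{tk}\propto(K-1)^{\delta_{tk}}$. The normalizing constant is convex in $\delta_t$ and equals $2(K-1)$ at the vertices of $\mathbb S$. Thus
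$$-\log q_{tk}\le\log2+(1-\delta_{tk})\log(K-1).$$
The optimal worst-class cross-entropy is therefore at most $\log2+v\log(K-1)$. For a minimizer $f$, Jensen's inequality gives
$$\sum_tp_{kt}f_{tk}\ge e^{-R_k^\ell(f)}\ge\tfrac12(K-1)^{-v}.$$

**Item 2.** For an $n$-element set $A\subset\mathcal Y$, let $q^A$ be uniform on $A$. Since $\sum_{k\in A}\psi_k(q^A)\le1$, there is a class $i$ for which the average of $\psi_i(q^A)$ over the sets $A\ni i$ is at most $1/n$.

Create one cell for each $A\ni i$, in which every class of $A$ has mass $1/\binom{K-1}{n-1}$. These cells carry all the mass of class $i$, and mass $\mu=(n-1)/(K-1)$ of every other class. Add cells indexed by $t\in\mathcal Y\setminus\{i\}$, and for $j\neq i$ put
$$p_{jj}=(1-\mu)(1-w),\qquad p_{jt}=\frac{(1-\mu)w}{K-2}\quad(t\ne j).$$
Here $w$ is the smallest solution of
$$-w\log w-(1-w)\log(1-w)+w\log(K-2)=\log n. \tag{7}$$
A solution exists because the left side takes every value in $[0,\log(K-1)]$. Moreover, $w\le\log n/\log(K-2)$.

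Let $f$ be the posterior under the uniform prior. It equals $q^A$ in cell $A$, and by (7) every class has cross-entropy exactly $\log n$. Since $f$ is the only minimizer of the mean of the $K$ cross-entropies, it is the only minimizer of their maximum. A symmetric convex function does not increase when all its arguments are replaced by their mean, so $f$ also minimizes every criterion in the statement.

Class $i$ has accuracy at most $1/n$ under $\psi\circ f$. Predicting $i$ in the cells $A$ and $t$ in the cell $t$ shows that $v\le\mu+w$.

For the asymptotic statement, take $n=\lfloor(K-2)^{v_0}/2\rfloor$. For large $K$,
$$\mu+w\le K^{v_0-1}+v_0-\frac{\log2}{\log(K-2)}\le v_0.$$
For the numerical example, take $K=100$, $n=2$ and $i=100$. Then $w<0.087$ and $\mu=1/99$, and class 100 loses every tie. □

## C Proof of Theorem 4

### C.1 The lower bound

Choose $k$ with $c_k=c$ and rescale $\ell$ so that $c=1$. Then $\psi_j\ge1-\ell_j$, so
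$$\sum_{j\ne k}(1-\ell_j(u))_+\le1\qquad\text{for all }u. \tag{8}$$
Fix $\xi>0$. By (1), there are outputs $u^l$, $l\neq k$, with $\ell_j(u^l)\le\rho\mathbb 1_{\{j\ne l\}}+\xi$ for all $j\ne k$. Let $Q$ be their convex hull, and let $W$ be uniform on $Q$ within its affine hull.

For $t\in[0,1]$, convexity gives $\ell_j\le t\rho+\xi$ on $(1-t)u^j+tQ$. This subset of $Q$ has probability at least $t^d$. Therefore
$$\mathbb E(1-\ell_j(W))_+\ge\int_0^1\mathbb P\big(\ell_j(W)\le s+\xi\big)\,ds-\xi\ge\frac{\rho^{-d}}{d+1}-\xi.$$
Sum over $j\ne k$, use (8) and let $\xi\downarrow0$. This proves item 1.

For $\rho\ge2$, we have $d+1\le\rho^d$, so $d\ge\log(K-1)/(2\log\rho)$. For $\rho=1+\varepsilon$, either $d+1>(K-1)^{3/4}$ or $\varepsilon d\ge\frac14\log(K-1)$. When $\varepsilon\ge K^{-1/2}$, both alternatives give $d=\Omega(\varepsilon^{-1}\log K)$. □

### C.2 Ratios of at least two

Put $n=\lfloor\rho/2\rfloor+1$ and choose distinct points $a_k\in\{0,\dots,n-1\}^d$. Let $\ell_k(u)=2\|u-a_k\|_\infty$, and let the link select a nearest point. If $k$ is not selected, then $\ell_k(u)\ge1$, so $c\le1$. The outputs $a_l$ show that $b\le2(n-1)\le\rho$. Proposition 1 gives item 3. □

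### C.3 Ratios close to one

Put $\rho=1+\varepsilon$ and $\theta=1-1/\rho\in[\varepsilon/2,1/2]$.

**Step 1: a surrogate from a code.** Given points $a_1,\dots,a_K\in\mathbb R^d$, let $\mathcal U$ be their convex hull. Define
$$m_k(u)=\max\Big\{\sigma_k:\ \sigma\in\mathbb S,\ \sum_j\sigma_ja_j=u\Big\},\qquad\ell_k=\rho(1-m_k).$$
The function $m_k$ is concave, takes values in $[0,1]$ and equals 1 at $a_k$. Hence $\ell$ is convex and normalized, and $b\le\rho$. Also, $1-\ell_k=\rho(m_k-\theta)$. It therefore suffices to find points such that
$$\sum_k(m_k(u)-\theta)_+\le1-\theta\qquad\text{for all }u\in\mathcal U. \tag{9}$$
Indeed, (9) allows a link with $\psi_k\ge(1-\ell_k)_+$, which has $c\le1$.

Call a set $I$ of classes *resolved* if there are linear forms $(g_k)_{k\in I}$ such that, for all $k\in I$ and $j\in\mathcal Y$,
$$g_k(a_j)\ge0,\qquad g_k(a_k)=1,\qquad\sum_{i\in I}g_i(a_j)\le1.$$
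These conditions imply $m_k\le g_k$ on $\mathcal U$. Thus every resolved set satisfies
$$\sum_{k\in I}m_k(u)\le1. \tag{10}$$

**Step 2: an inner code.** Given $r,N\ge2$, random signs and Hoeffding's inequality provide unit vectors $w_1,\dots,w_N\in\mathbb R^D$ with $D=O(r^2\log N)$ and $|w_i\cdot w_j|\le1/(4r)$ for $i\ne j$.

Let $I\subset\{1,\dots,N\}$ with $1\le|I|\le r$. The Gram matrix $G$ of $(w_i)_{i\in I}$ is within $1/4$ of the identity in the $\ell_\infty$ operator norm, so $\|G^{-1}\|\le4/3$. Define linear forms on $\mathbb R\times\mathbb R^D$ by
$$y(w)=G^{-1}(w_i\cdot w)_{i\in I},\qquad g_i(x,w)=y_i(w)+\frac1{|I|}\Big(x-\sum_{l\in I}y_l(w)\Big).$$
At every point $(1,w_j)$, these forms sum to 1. If $j\in I$, then $g_i(1,w_j)=\mathbb 1_{\{i=j\}}$. If $j\notin I$, then $\|y(w_j)\|_\infty\le1/(3r)$, so $g_i(1,w_j)\ge\frac1r-\frac2{3r}>0$.

**Step 3: hashed rows.** A *row* assigns to each class one of $M$ buckets and one of the $N$ codewords. It represents the class by a vector with $M$ blocks. The block of its bucket contains $(1,w)$, where $w$ is its codeword, and the other blocks are zero. Each $a_k$ will be a concatenation of rows.

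Call a set of classes *admissible* for a row if each bucket contains at most $r$ of them and these have distinct codewords. Applying Step 2 in each block shows that admissible sets are resolved. For $S\subset\mathcal Y$, let
$$\operatorname{rk}(S)=\sum_{\text{buckets}}\min\{r,\ \text{number of distinct codewords of }S\text{ in the bucket}\}.$$

Fix $u$ and $S$, and put $S_t=\{k\in S:m_k(u)>t\}$. Scan $S$ in decreasing order of $m_k(u)$, keeping a class whenever the kept set remains admissible. The final set $I$ satisfies $|I\cap S_t|=\operatorname{rk}(S_t)$ for every $t$. By (10),
$$\int_0^1\operatorname{rk}(S_t)\,dt=\sum_{k\in I}m_k(u)\le1. \tag{11}$$

**Step 4: random rows at one scale.** Given an integer $s\ge2$ and $\alpha\in(0,\frac12]$, put
$$r=\lceil2\log(8/\alpha)\rceil,\quad M=\lceil4s/r\rceil,\quad N=\lceil2r/\alpha\rceil,\quad J=\lceil12\alpha^{-1}\log K\rceil.$$
Draw $J$ rows, with all assignments independent and uniform. We claim that, with positive probability,
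$$\frac1J\sum_{\text{rows}}\operatorname{rk}(S)\ge(1-\alpha)|S|\qquad\text{for all }S\text{ with }|S|\le s. \tag{12}$$

Fix $S$ with $|S|=n\le s$, and consider one row. Let $Y$ count the classes of $S$ that have the same bucket and codeword as a class of $S$ with smaller index. Let $X_1,\dots,X_M$ be the numbers of classes of $S$ in the buckets, and put $Z=\sum_i(X_i-r)_+$. Then $\operatorname{rk}(S)\ge n-Y-Z$.

Given the earlier assignments, a class contributes to $Y$ with probability at most $s/(MN)\le\alpha/8$. Hence $\mathbb Ee^Y\le e^{\alpha n/4}$.

Multinomial counts are negatively associated (Dubhashi and Ranjan, 1998), so $\mathbb E\prod_iF(X_i)\le\prod_i\mathbb EF(X_i)$ for every nonnegative nondecreasing $F$. Moreover,
$$e^{(X_i-r)_+}\le1+e^{-r}(e^{X_i}-1),\qquad\mathbb E(e^{X_i}-1)\le e^{2n/M}-1\le\frac{2n}Me^{r/2}.$$
It follows that $\mathbb Ee^Z\le\exp(2ne^{-r/2})\le e^{\alpha n/4}$.

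By Markov's inequality, the sum of $Y$ over the rows reaches $\alpha Jn/2$ with probability at most $e^{-\alpha Jn/4}\le K^{-3n}$. The same holds for $Z$. A union bound shows that (12) fails with probability at most $2\sum_{n\ge1}K^{-2n}<1$, which proves the claim.

Fix rows that satisfy (12). Averaging (11) over them gives
$$\sum_{k\in S}m_k(u)\le\frac1{1-\alpha}\le1+2\alpha\qquad\text{for all }u\text{ and all }S\text{ with }|S|\le s. \tag{13}$$

**Step 5: combining the scales.** Let $s^\star$ be the largest power of two not exceeding $4/\theta$. For $s=2,4,\dots,s^\star$, apply Step 4 with $\alpha=\theta s/8\le\frac12$, and concatenate all the rows. A set resolved by one row stays resolved after concatenation, so (13) holds at every scale.

Fix $u$, and put $S=\{k:m_k(u)>\theta\}$ and $n=|S|$. Since $\theta s^\star>2$, (13) gives $n<s^\star$. If $n\le1$, then (9) is immediate. Otherwise, let $s$ be the least power of two with $s\ge n$. Then $s\le2(n-1)$, and (13) yields
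$$\sum_{k\in S}m_k(u)\le1+\frac{\theta s}4\le1+\theta(n-1).$$
Subtracting $\theta n$ gives (9).

It remains to count coordinates. Put $\Lambda=\log(2/\theta)$. At every scale, both $r$ and $\log N$ are $O(\Lambda)$. Scale $s$ therefore uses
$$JM(D+1)=O\Big(\frac{\log K}{\theta s}\Big(\frac sr+1\Big)r^2\log N\Big)=O\Big(\frac{\log K}\theta\Big(\Lambda^2+\frac{\Lambda^3}s\Big)\Big)$$
coordinates. Summing over the $O(\Lambda)$ scales gives $d=O(\theta^{-1}\Lambda^3\log K)$, which proves item 2. □
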